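# Counterfactual simulation with burnout variables: a near-tight trade-off between budget uncertainty and aggregation rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the replay of $N$ logged events in a system with $K$ burnout variables, such as advertising campaigns that stop bidding when their budget is spent. The cost is the number of aggregation rounds, each of which merges the log, in no particular order, into a summary of $m\ge K$ words.

Suppose that one event generates at most one unit of payments, and that the budgets carry independent logistic noise of scale $\sigma$. We sample the resulting trajectory exactly in $O(1+N/(\sigma\sqrt m))$ expected rounds, for every auction rule and every order of events. We also prove that, in this model, the worst-case round complexity is
$$1+\min\Bigl\{K,\ \frac Nm,\ \frac{N}{\sigma\sqrt m}\Bigr\}$$
up to a factor $2^{O(\sqrt{\log N})}$. The lower bound already holds for approximating the revenue of second-price auctions. A weaker, still polynomial, bound holds when the events are in random order.

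## 1 Introduction

An advertising platform that considers a new auction rule can replay its log under that rule. Budgets make the replay sequential: when a campaign caps out, the others pay different amounts, and their own cap-out times move. Heymann [14] named such systems *systems with burnout variables*, and asked how to simulate them with sums that a cluster can compute in any order.

**What is known.** The algorithm analyzed in [14] aggregates once for each campaign that caps out. Its guarantee needs a random order of events and a smoothness condition with parameter $\gamma$, and its error bound carries a factor $(1+\gamma)^K$. A faster method, sort2aggregate, estimates the cap-out times on a subsample and then aggregates. Its convergence is left open, as is the treatment of rules that depend on more than the current set of active campaigns. So it was not known when few rounds suffice, or whether a round per campaign is ever necessary.

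**Where to put the uncertainty.** The approach of [14], called uncertainty relaxation, replaces a deterministic replay by a random one. We show that the choice of what to randomize is decisive. Randomizing the order does not remove the sequential bottleneck. Randomizing the budgets does, and we determine how much noise is needed.

**Contributions.** All results concern the aggregation model of Section 3, with bounded payments and $m\ge K$.

1. *Exact simulation.* With independent budget noise of scale $\sigma$ (Assumption 3.2), our algorithm samples the budgets, cap-out times and final spends from their exact joint law. It uses $O(1+N/(\sigma\sqrt m))$ rounds and $O(N)$ evaluations of the rule, in expectation (Theorem 5.3). No smoothness, monotonicity or random order is assumed. For $\sigma=\varepsilon N/K$ with $\varepsilon\le 1$, summaries of $K^2/\varepsilon^2$ words give $O(1)$ rounds, however long the log is.

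2. *Fixed budgets and pacing.* For given budgets, the algorithm returns the exact trajectory of nearby budgets. For first-price auctions, this also approximates the spends under the given budgets (Corollary 5.4). The method extends to controllers that observe the spend through noisy thresholds (Corollary 5.5).

3. *A matching lower bound.* For second-price auctions, no algorithm beats $\min\{K,N/m,N/(\sigma\sqrt m)\}$ rounds by more than a factor $2^{O(\sqrt{\log N})}$, even to approximate revenue within a factor 3 (Theorem 6.1 and Corollary 6.2). With fixed budgets and random order, $K^{1-o(1)}$ rounds remain necessary when $K\ge N^{\Omega(1)}$ and $N\ge mK^3$.

## 2 Related work

**Budgets and cap-out times.** Besides [14], the closest work is the Picard iteration of Farias et al. [11]. For a class of fulfillment policies, it converges in at most one more iteration than the number of depleted resources. Their cost measure is batches of policy evaluations. We count passes over the log, and allow sequential work on a subsample.

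Chen, Kroer and Kumar [7, 8] build logic gates from price-setting bidders to show that pacing and throttling equilibria of second-price auctions are PPAD-hard; see Liu [18] for recent sharp results. Our gates use the same effect, for a trajectory instead of an equilibrium.

**Speculative sampling.** Drafting with a cheap model and correcting against the true one is the idea of speculative decoding [6, 16]. We use the block verification rule of Sun et al. [22] unchanged. Speculation has also been applied to point processes [13], molecular dynamics [15] and parallel sampling [1]. Our contribution is a draft, built from a subsample, that is accepted over a long stretch of an arbitrary burnout system.

The draft relies on Poisson thinning [17], which Bierkens et al. [3] combine with subsampling for exact Monte Carlo. Our martingale view of a subsample under feedback is close to that of Ben-Eliezer and Yogev [2]. Perturbing the budgets is in the spirit of smoothed analysis [21] and of noisy thresholds in differential privacy [10].

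**Computation at scale.** Our model is a multi-round version of the unordered aggregation model of Feldman et al. [12]. For general MapReduce computations, strong round lower bounds would imply new circuit lower bounds [20]. Our lower bound uses pointer chasing [19] and the lifting theorem of Chattopadhyay et al. [4]. Storing a table in many small orthogonal biases is a known device in sketching lower bounds, for example in [5, 9].

## 3 Model of large scale systems with burnout variables

The log is a fixed sequence of events $e_1,\dots,e_N$. There are $K$ campaigns, with budgets $B^c>0$. As in [14], the spends $s_n\in\mathbb R_+^K$ and the activation vectors $a_n\in\{0,1\}^K$ follow
$$s_0=0,\qquad s_n=s_{n-1}+f(e_n,a_{n-1}),\qquad a_n^c=\mathbf 1\{s_n^c<B^c\}.\tag{1}$$
The *cap-out time* of $c$ is the first $n$ with $a_n^c=0$, or $\infty$ if there is none. The *revenue* is $\sum_c s_N^c$.

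We also allow the increment at time $n$ to depend on $n$ and on all of $a_0,\dots,a_{n-1}$. This history is described by $K$ cap-out times, and we keep the notation $f(e_n,a_{n-1})$.

**Assumption 3.1 (bounded contribution).** The rule satisfies $f\ge0$ and $\|f(e,a)\|_2\le1$, and $f^c(e,a)=0$ whenever $a^c=0$.

The norm bound holds if the unit of money is the largest revenue of one auction. Assumption 3.1 is in force throughout.

**Assumption 3.2 ($\sigma$-uncertain budgets).** The budgets are independent, with $\mathbb P(B^c>x)=\exp(-\int_0^xh_c)$. The hazard rates satisfy
$$0<h_c\le\frac1\sigma,\qquad |\ln h_c(x)-\ln h_c(y)|\le\frac{|x-y|}\sigma .$$

The main example is that of *logistic budgets*: $B^c$ is logistic with center $b^c>0$ and scale $\sigma$, conditioned to be positive. Then $h_c(x)=\sigma^{-1}(1+e^{-(x-b^c)/\sigma})^{-1}$ satisfies the assumption, and
$$\mathbb P(|B^c-b^c|>t)\le4e^{-t/\sigma}.\tag{2}$$
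We call $b$ the nominal budgets. For $\sigma=0$ we set $B=b$.

**Aggregation rounds.** A randomized *driver* knows the rule and the law of the budgets, but not the log. In one round, it broadcasts a message of $O(m)$ words. Each record $(n,e_n)$ is mapped, as a function of the message, to a summary of $m$ words. The summaries are merged by an associative and commutative operation into one summary of $m$ words, which the driver receives.

We assume $K\le m\le N$. A word holds an index, a record or a sum of payments. Thus one round can fetch $m$ records or compute $m$ sums, and larger requests are split over several rounds. The driver computes with real numbers. In the lower bound its computation is unrestricted, and words have $O(\log N)$ bits, which is enough for the records and sums of the hard instances. We write $\log$ for $\log_2$.

## 4 Sequential simulation

Two elementary methods compute (1) exactly. All proofs are in the appendix.

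**Lemma 4.1.** *For given budgets, the cap-out times and final spends can be computed in $\lceil N/m\rceil$ rounds, and also in $O(K\log N)$ rounds.*

To do better, we reveal the budgets only as the simulation advances. For each $n$, draw an independent Poisson process of intensity $2/\sigma$ on $(0,\sqrt K]$. Each of its points $u$ gives a *test* $(n,u)$. Tests are run in lexicographic order, as follows.

- Let $F=f(e_n,a_{n-1})$, so that $\sum_cF^c\le\sqrt K$. The test *addresses* campaign $c$ if $\sum_{j<c}F^j<u\le\sum_{j\le c}F^j$. Its *level* is then
$$s_{n-1}^c+u-\sum_{j<c}F^j.\tag{3}$$
- The test is *live* if it addresses a campaign $c$ for which no earlier test has fired. A live test *fires* with probability $\frac\sigma2h_c(\text{level})\le\frac12$. Other tests do not fire.

After the tests of event $n$, set $s_n=s_{n-1}+F$. If a test fired for $c$, deactivate $c$ and let $B^c$ be the level of that test. At the end, draw the budget of each surviving campaign from its law conditioned on $B^c>s_N^c$.

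**Lemma 4.2.** *Under Assumption 3.2, this procedure gives the same joint law of budgets and trajectory as (1).*

Cap-outs now occur only at tested events, which are few and are known in advance. All other events act only through the sums in (3), and the firing probabilities depend smoothly on those sums.

## 5 Parallel simulation

We cut the log into blocks. In a block $(n_0,n_1]$, we keep each event with probability $\rho$, and denote by $\xi_n$ the indicator that event $n$ is kept. A *draft* runs the tests of the block with $s$ replaced in (3) by
$$\hat s_n=s_{n_0}+\frac1\rho\sum_{n_0<k\le n}\xi_k\,f(e_k,a_{k-1}).\tag{4}$$
This needs only the kept events and the tested events. One aggregation then gives the true spends *under the drafted cap-out times*, and hence the true firing probabilities along the draft.

**Verification.** Let $P$ and $Q$ be laws on $\{0,1\}^J$ with the same support, the target and the draft. For a prefix $y$ and a bit $z$, write $P(z|y)$ and $Q(z|y)$ for the next-bit probabilities. Define
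$$w(\emptyset)=1,\qquad w(yz)=\min\Bigl\{1,\ w(y)\frac{P(z|y)}{Q(z|y)}\Bigr\},$$
$$\mu(y,z)=\bigl(w(y)P(z|y)-Q(z|y)\bigr)_+,\qquad \nu(y)=1-w(y)+\sum_z\mu(y,z).$$
Given $x\sim Q$, *accept* and return $x$ with probability $w(x)$. Otherwise, scan the proper prefixes $y$ of $x$ from longest to shortest. At $y$, return $yz$ with probability $\mu(y,z)/\nu(y)$ for $z\in\{0,1\}$, and continue with the remaining probability. Only next-bit probabilities along $x$ are used.

**Lemma 5.1 (Sun et al. [22]).** *The procedure returns a string almost surely. Completing this string according to $P$ gives a sample of $P$.*

> **Algorithm 1: draft2aggregate**
>
> If $\sigma<8\sqrt m$, draw $B$ and use the first method of Lemma 4.1. Otherwise, set $L=\lfloor\sigma\sqrt m/4\rfloor$ and $\rho=m/L$. Process the log in consecutive blocks of $L$ events, the last possibly shorter. For each block:
>
> 1. Draw the tests of the block. No outcome is committed yet.
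> 2. **Draft.** Draw a fresh subsample, and fetch the kept and tested events. Copy the committed outcomes, and draw the remaining ones using (4).
> 3. **Aggregate.** Broadcast the drafted cap-out times. Under these times, compute $s_{n_1}$ and the true spend in (3) for each live test.
> 4. **Verify** the uncommitted outcomes. If they are accepted, go to the next block. Otherwise, append the returned string to the committed outcomes and go to step 2.
>
> Finally, draw the budgets of the surviving campaigns.

The key estimate is the following.

**Lemma 5.2.** *Conditionally on the tests and on everything before it, each draft is accepted with probability at least $1/10$.*

**Main theoretical result.**

**Theorem 5.3.** *Under Assumptions 3.1 and 3.2, for every log, Algorithm 1 outputs the budgets, cap-out times and final spends of (1) with exactly their joint law. In expectation, it uses*
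$$O\Bigl(1+\frac N{\sigma\sqrt m}\Bigr)$$
*rounds, $O(N)$ evaluations of $f$ in total, and $O(m)$ evaluations on the driver per draft.*

**Proof sketch.** The draft and the aggregation use the same activation vectors. Hence $\hat s-s$ is a martingale, however unstable the system is, and its mean square norm is at most $L^2/m$. Each test contributes to the relative entropy about its firing probability times its squared error, in units of $\sigma$. A campaign fires at most once, so the total is of order $L^2/(m\sigma^2)$, with no factor $K$. This is a constant, and so is the acceptance probability.

**Corollary 5.4 (fixed budgets).** *Let $b$ be given, with $D>0$ and $\delta\in(0,1)$. In $O(1+N\ln(4K/\delta)/(D\sqrt m))$ expected rounds, one can output budgets $B$ together with their exact cap-out times and final spends, where $\|B-b\|_\infty\le D$ with probability at least $1-\delta$.*

*For single-slot first-price auctions, with bids and tie-breaking fixed by the event, this inequality implies $\|s_N(B)-s_N(b)\|_1\le2K(D+1)$.*

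**Corollary 5.5 (spend-dependent rules).** *Give each campaign $\ell$ spend thresholds, the $K\ell$ thresholds satisfying Assumption 3.2. Let the increments be nonnegative, have norm at most 1, and depend arbitrarily on the times at which thresholds have been crossed so far. If $m\ge K\ell$, the crossing times and final spends can be sampled exactly in $O(1+\sqrt\ell\,N/(\sigma\sqrt m))$ expected rounds.*

This covers, for instance, a pacing controller that changes a bid multiplier when a noisy spend milestone is reached early or late.

**Insights from Theorem 5.3.** The factor $(1+\gamma)^K$ in [14] arises from comparing two trajectories whose cap-out times drift apart. We compare two probabilities of the same cap-out times, so no error propagates. The plan of sort2aggregate, to estimate on a subsample and then aggregate, is thereby made valid for every rule. The price is that the budgets must be allowed to move.

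## 6 Limits of parallel simulation

We now show that this price is unavoidable. In a *second-price auction*, each event specifies bids for some campaigns. The highest active bidder wins and pays the second-highest active bid, or zero if there is none. Ties are broken by index.

The next theorem concerns a task much weaker than exact sampling: the algorithm may choose any budgets near $b$, and need only approximate their revenue.

**Theorem 6.1.** *There is a constant $c_0$ such that the following holds for all large $N$. Let $K\le m\le N$ and $D\ge0$, and let $r\ge1$ be an integer with*
$$r\le2^{-c_0\sqrt{\log N}}\min\Bigl\{K,\ \frac Nm,\ \frac N{D\sqrt m}\Bigr\}.\tag{5}$$
*There are a second-price market with at most $K$ campaigns, budgets $b^c>D$, and a random log with an associated bit $v$, such that:*

*(a) With probability $1-o(1)$, for all $B$ with $\|B-b\|_\infty\le D$, the revenue is at least $N/3$ if $v=1$, and at most $N/30$ if $v=0$.*

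*(b) No algorithm with $r$ rounds outputs $v$ with probability greater than $2/3$.*

*If moreover*
$$r\le2^{-c_0\sqrt{\log N}}\min\Bigl\{K,\ \Bigl(\frac Nm\Bigr)^{1/3},\ \Bigl(\frac N{D\sqrt m}\Bigr)^{1/2}\Bigr\},\tag{6}$$
*then the log can be chosen so that, given its multiset of events, its order is uniformly random.*

**Proof sketch.** A losing bidder sets a price without paying. So a campaign can be made to cap out exactly when one of two other campaigns is active, which gives a NOR gate. Next, a block of $H$ events can store a table of slightly more than $m$ bits. The active campaigns select an entry, and this entry shifts a spend by roughly $H/\sqrt m$. When the shift exceeds both $D$ and the sampling noise, it decides a cap-out. We use about $N/H$ blocks to chase a pointer through tables that do not fit in a summary. In random order, additional campaigns act as clocks and release the gates one at a time.

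Let $R(N,K,m,\sigma)$ be the optimal worst-case expected number of rounds for sampling $s_N$ with logistic budgets of scale $\sigma\ge0$. The worst case is over rules, nominal budgets and logs.

**Corollary 6.2.** *Up to a factor $2^{O(\sqrt{\log N})}$, the quantity $1+R(N,K,m,\sigma)$ equals*
$$1+\min\Bigl\{K,\ \frac Nm,\ \frac N{\sigma\sqrt m}\Bigr\}.$$

**Insights from Theorem 6.1.** One of three methods is always nearly optimal in the worst case: locate the cap-outs one by one, send the log to the driver, or run Algorithm 1. Taking $D=0$ in (6) shows that, for polynomially many campaigns and long logs, nearly one round per campaign is needed even in random order. In particular, no method that uses a few subsamples and aggregations can be accurate on all second-price markets with fixed budgets.

## 7 Discussion

A platform that randomizes its caps as in Assumption 3.2, or an analyst who models uncertain budgets that way, can draw exact counterfactual samples with few rounds, for any auction rule. For fixed budgets, the output is exact for a nearby problem. We make no claim that the two problems have close outcomes, except in the first-price case of Corollary 5.4.

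The lower bound is a worst-case statement about unordered aggregation. It does not cover all-to-all communication or a chronological scan. Its instances contain campaigns that move prices without spending, which the smoothness condition of [14] is meant to exclude. Because of the factor $2^{O(\sqrt{\log N})}$, it says nothing for very small $K$. Removing this factor, and finding the exact trade-off in random order, remain open.

## Proofs

### A. Sequential simulation

**Proof of Lemma 4.1.** For the first bound, fetch $m$ consecutive records per round and run (1) on the driver.

For the second, suppose the trajectory is known up to some time, and freeze the activation vector. One round gives the spends at any chosen later time. Spends are nondecreasing, so binary search finds in $O(\log N)$ rounds the first time at which an active campaign reaches its budget, if there is one. The frozen spends are correct up to that time. At most $K+1$ searches are needed. ∎

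**Proof of Lemma 4.2.** In (1), condition on $a_0,\dots,a_{n-1}$ and on the budgets of the inactive campaigns. This history determines $s_0,\dots,s_{n-1}$. Its only constraint on the other budgets is that $B^c>s_{n-1}^c$ for each active $c$. These budgets are therefore conditionally independent, and
$$\mathbb P(B^c>s_{n-1}^c+y\mid\text{history})=\exp\Bigl(-\int_{s_{n-1}^c}^{s_{n-1}^c+y}h_c\Bigr).$$

In the test procedure, the levels addressed to $c$ at event $n$ form a Poisson process of intensity $2/\sigma$ on $(s_{n-1}^c,s_n^c]$. These processes are independent across campaigns. Thinning with probability $\sigma h_c/2$ gives intensity $h_c$. So the first firing level has the survival function above, for $0\le y\le s_n^c-s_{n-1}^c$.

The two histories thus have the same transition law. The final draw gives the surviving budgets their correct conditional law. ∎

### B. Parallel simulation

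**Proof of Lemma 5.1.** We include a proof for completeness. The definitions give
$$Q(z|y)\,w(yz)+\mu(y,z)=w(y)P(z|y).\tag{7}$$
Summing over $z$ yields $\sum_zQ(z|y)(1-w(yz))=\nu(y)$.

Condition on the draft starting with $y$. Let $E_y$ be the event that the procedure accepts, or returns while scanning a prefix of length at least $|y|$. We claim that, for each full string $x'$ extending $y$,
$$\mathbb P(E_y\text{ holds and the completed string is }x')=w(y)P(x'|y).$$
This is clear when $|y|=J$. Suppose it holds for the one-bit extensions of $y$. Then the scan reaches $y$ with probability $\sum_zQ(z|y)(1-w(yz))=\nu(y)$, and so returns $yz$ there with probability $\mu(y,z)$. If $x'$ extends $yz$, the probability in the claim is
$$\bigl(Q(z|y)w(yz)+\mu(y,z)\bigr)P(x'|yz)=w(y)P(x'|y),$$
by (7). Taking $y=\emptyset$ proves the lemma. ∎

**Proof of Lemma 5.2.** Condition on the tests and on everything before the draft. Let $x_1,\dots,x_J$ be the uncommitted outcomes. Let $q_i$ and $p_i$ be the drafted and true firing probabilities of test $i$.

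Whether a test is live, the campaign it addresses, and the term $u-\sum_{j<c}F^j$ in (3) are determined by the log and the earlier outcomes. They are therefore the same for the draft and the target. For a live test, $p_i,q_i\in(0,1/2]$. For the others, $p_i=q_i=0$.

*The error is a martingale.* Let $M_n=\hat s_n-s_n$, where both spends use the drafted activation vectors. Then $M_{n_0}=0$ and
$$M_n-M_{n-1}=(\xi_n/\rho-1)f(e_n,a_{n-1}).$$
The vector $f(e_n,a_{n-1})$ is determined by the outcomes at events before $n$. The indicator $\xi_n$ is independent of those outcomes and of the earlier indicators. Hence $M$ is a martingale, and
$$\mathbb E\|M_{n_1}\|_2^2\le\frac L\rho=\frac{L^2}m\le\frac{\sigma^2}{16}.$$
Doob's inequalities give
$$\mathbb P\bigl(\max_n\|M_n\|_2>\sigma\bigr)\le\frac1{16},\qquad\sum_c\mathbb E\max_n(M_n^c)^2\le\frac{\sigma^2}4.\tag{8}$$

*Relative entropy.* If test $i$ is live, occurs at event $n$ and addresses $c$, let $\epsilon_i=|M_{n-1}^c|/\sigma$. Otherwise let $\epsilon_i=0$. For live tests, Assumption 3.2 gives $|\ln(p_i/q_i)|\le\epsilon_i$.

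Set $\tilde p_i=p_i$ if $\epsilon_i\le1$, and $\tilde p_i=q_i$ otherwise. For a live test, bounding the relative entropy of two Bernoulli laws by their $\chi^2$ divergence gives
$$\mathrm{kl}(q_i\|\tilde p_i)\le\frac{2(q_i-\tilde p_i)^2}{\tilde p_i}=4q_i\Bigl(\cosh\ln\frac{q_i}{\tilde p_i}-1\Bigr)\le3q_i\epsilon_i^2 .$$
For the other tests the relative entropy is zero.

Given $\xi$ and $x_1,\dots,x_{i-1}$, the number $\epsilon_i$ is determined and $x_i$ has mean $q_i$. Moreover, at most one test fires for each campaign. By (8),
$$\mathbb E\sum_i\mathrm{kl}(q_i\|\tilde p_i)\le3\,\mathbb E\sum_ix_i\epsilon_i^2\le\frac3{\sigma^2}\sum_c\mathbb E\max_n(M_n^c)^2\le\frac34.\tag{9}$$

*Acceptance.* Let $\Lambda_j$ be the log-likelihood ratio of $x_1,\dots,x_j$ under $(\tilde p_i)$ against $(q_i)$, with $\Lambda_0=0$. By (9), $\mathbb E\Lambda_J\ge-3/4$.

Given $\xi$, the process $e^{\Lambda_j}$ is a nonnegative martingale of mean 1. Thus $\mathbb P(\max_j\Lambda_j>t)\le e^{-t}$ for $t\ge0$, and $\mathbb E\max_j\Lambda_j\le1$.

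Let $\tilde w$ be the acceptance weight computed with $\tilde p$ in place of $p$. Unrolling its recursion gives $\tilde w=\exp(\Lambda_J-\max_{0\le j\le J}\Lambda_j)$. By Jensen's inequality, $\mathbb E\tilde w\ge e^{-7/4}$. By (8), $w(x)=\tilde w$ outside an event of probability at most $1/16$. Since $\tilde w\le1$,
$$\mathbb E\,w(x)\ge e^{-7/4}-\frac1{16}>\frac1{10}.\qquad∎$$

**Proof of Theorem 5.3.** If $\sigma<8\sqrt m$, then $N/m<8N/(\sigma\sqrt m)$ and Lemma 4.1 applies. Otherwise $L\ge\sigma\sqrt m/8\ge m$, so $\rho\le1$.

*Exactness.* Fix the earlier blocks and the tests of the current block. Let $P$ be the law of their outcomes in the procedure of Section 4. Apply Lemma 5.1 conditionally on the committed outcomes and on the fresh subsample. It shows that, for each string $x'$, the quantity $P(x'\mid\text{committed outcomes})$ is a martingale over the attempts, where acceptance commits the whole draft.

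Each rejection commits at least one more outcome, and a draft with no uncommitted outcome is accepted. So the number of attempts is bounded, and the final string has law $P$. The last aggregation of the block supplies $s_{n_1}$ and the true firing levels. Lemma 4.2 now gives exactness.

*Cost.* The number $J_0$ of tests in a block has mean at most $2\sqrt KL/\sigma\le m/2$. A subsample has mean size at most $m$. An aggregation requests at most $J_0+K$ sums. Given the tests and the past, an attempt therefore costs at most $4+2J_0/m$ rounds in expectation.

By Lemma 5.2, the expected number of attempts is at most 10, given the tests. A block thus costs at most 50 rounds in expectation, and there are at most $1+8N/(\sigma\sqrt m)$ blocks.

Each aggregation round evaluates $f$ at most once per event of the block. Each draft evaluates it once per fetched event. This gives the bounds on evaluations. ∎

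**Proof of Corollary 5.4.** For the first claim, use logistic budgets with $\sigma=D/\ln(4K/\delta)$, and apply (2).

For the second, let $\tau,s$ be the cap-out times and final spends under $b$, and $\tau',s'$ those under $B$. Let $S$ contain the campaigns with $\tau_c<\tau'_c$, and those with $\tau_c=\tau'_c$ and $s^c\ge s'^c$.

Suppose that $c\in S$ wins an event under $b$. Then $c$ is also active under $B$, so the winner $c'$ under $B$ bids at least as much. If $c'\ne c$, then $c'$ is inactive under $b$, and so $c'\in S$. Summing over events gives $\sum_{c\in S}(s'^c-s^c)\ge0$.

Each term of this sum is at most $D+1$. Indeed, if $\tau_c<\tau'_c$, then $s^c\ge b^c$ and $s'^c\le B^c+1$; otherwise the term is nonpositive. Hence $\sum_{c\in S}|s'^c-s^c|\le2|S|(D+1)$. The same argument, with the two systems exchanged, applies to the complement of $S$. ∎

**Proof of Corollary 5.5.** Introduce one burnout variable for each threshold of each campaign $c$. While active, it has increment $f^c/\sqrt\ell$. Its budget is the threshold divided by $\sqrt\ell$. This system satisfies Assumptions 3.1 and 3.2 with scale $\sigma/\sqrt\ell$, and its cap-out times are the crossing times. Apply Theorem 5.3, and use one more round for the final spends. ∎

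### C. Limits of parallel simulation

We prove Theorem 6.1 in five steps. Let $\kappa=\lceil\sqrt{\log N}\rceil$ and $k=30r$. Let $d$ be the least positive integer with $W:=2^{\kappa d}\ge m\log N$. Then $W\le2^\kappa m\log N$ and $d=O(\kappa)$.

An *address* is an element $\alpha=(\alpha_1,\dots,\alpha_\kappa)$ of $(\mathbb F_2^d)^\kappa$. Let $\pi_1,\dots,\pi_k$ be independent uniform permutations of the $W$ addresses, which we call layers. The bit $v$ is the first bit of $\pi_k\circ\dots\circ\pi_1(0)$.

#### Step 1: a communication problem

**Lemma C.1.** *Suppose an algorithm reads at most $S$ entries of the permutations, in $t$ adaptive batches, where $t+12(S+t)/W\le k/10$. Then it outputs $v$ with probability at most $3/5$.*

*Proof.* We may assume that the algorithm is deterministic. The *frontier* is the first unread entry on the path from $0$. Add the frontier entry, if there is one, to each batch. Whenever a batch would bring the number of read entries of a layer above $W/10$, add the whole layer. At most $10(S+t)$ entries are read in total.

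Condition on the history before a batch, with the frontier in layer $j$. Let $U$ be the set of values not yet seen as outputs of $\pi_j$, so that $|U|\ge0.9W$. The value of the frontier entry is uniform on $U$ and independent of the later permutations.

For $y\in U$, follow the path from $y$ through layers $j+1,j+2,\dots$ for as long as its entries have been read by the end of the batch. Call these entries the *chain* of $y$. Given the later permutations, the expected advance of the frontier is at most
$$1+\frac{\text{total length of the chains}}{0.9W}.$$

The chains of one batch are disjoint, because the layers are permutations. Chains of different batches are also disjoint. Indeed, suppose one meets the chain of $y'$ from a later batch, whose frontier is in layer $j'>j$. Tracing back from the common entry shows that the earlier chain contains the entry of layer $j'$ with value $y'$. So $y'$ had already been seen, a contradiction.

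The expected total advance is therefore at most $t+10(S+t)/(0.9W)\le k/10$. By Markov's inequality, the whole path is read with probability at most $1/10$. Otherwise, given the history and the layers after the frontier, the endpoint is uniform on at least $0.9W$ addresses. Its first bit can then be guessed with probability at most $5/9$. Finally, $\frac1{10}+\frac9{10}\cdot\frac59=\frac35$. ∎

We use the following result, stated for the inner product over $\mathbb F_2$, whose discrepancy on $\beta$ bits is at most $2^{-\beta/2}$.

**Lifting theorem** ([4], Theorem 5.1 of the arXiv version). *There is a constant $c_1$ such that the following holds for $\beta\ge c_1\log T$. Consider a public-coin two-party protocol on inputs $X,Y\in(\mathbb F_2^\beta)^T$, with $t$ messages and $C\le2\beta T$ bits in total. There is a randomized algorithm that reads $O(C/\beta+1)$ bits of $z\in\{0,1\}^T$, in $t$ batches, with the following property. For every $z$, its output is within total variation $2^{-\Omega(\beta)}$ of the transcript of the protocol on a uniform pair $(X,Y)$ satisfying $\langle X_i,Y_i\rangle=z_i$ for all $i$.*

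Let $z$ list the $T=kW\kappa d\le N^3$ bits of the permutations. Take $\beta=\Theta(\log N)$ with $\beta\ge c_1\log T$ and $2^\beta>W$. Draw $(X,Y)$ as in the lifting theorem, and give $X$ to Alice and $Y$ to Bob.

A protocol with $2r$ messages of $O(m\log N)$ bits each yields an algorithm that reads $S=O(rm)$ entries in $2r$ batches. For large $N$, we have $2r+12(S+2r)/W\le3r=k/10$. By Lemma C.1,
$$\text{such a protocol outputs }v\text{ with probability at most }3/5+o(1).\tag{10}$$

#### Step 2: a circuit

For each layer, each output bit of that layer, and each of the $\beta$ coordinates, $X$ defines a Boolean *table* indexed by addresses. So does $Y$. One layer can be evaluated by $2\beta\kappa d$ table lookups, followed by inner products.

Hence $v$ is computed by a circuit of lookup gates and NOR gates with at most two inputs. A NOR gate without inputs has value 1. The wiring does not depend on $(X,Y)$. We number the gates $1,\dots,G$ in topological order, and arrange the following.

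- A lookup gate receives its address $\alpha$ through its own $\kappa2^d$ *selectors*. Selector $(j,y)$ is a NOR gate with value $\mathbf 1\{\alpha_j=y\}$, and it feeds no other gate.
- A lookup gate $g$ feeds only gate $g+1$, which is a NOR gate with one input.
- Gate $G$ is a NOR gate with value $v$.

A selector takes $O(d)$ gates to compute. Therefore $r\le G\le2^{O(\kappa)}r$.

#### Step 3: storing a table in a distribution

A *type* is a tuple $\omega=(\omega_1,\dots,\omega_\kappa)$ of affine maps $\mathbb F_2^d\to\mathbb F_2$. It *lists* selector $(j,y)$ if $\omega_j(y)=1$. Let $\chi_\alpha(\omega)=(-1)^{\sum_j\omega_j(\alpha_j)}$.

For a given table, let $\zeta_\alpha=1$ if its entry at $\alpha$ is 1, and $\zeta_\alpha=-1$ otherwise. Consider the function
$$1+\theta\sum_\alpha\zeta_\alpha\chi_\alpha(\omega),\qquad\theta=\frac1{\sqrt W\log N}.\tag{11}$$
It has mean 1 for uniform $\omega$. Call the table *flat* if (11) is nonnegative for all $\omega$. In that case, (11) is a density with respect to the uniform law.

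All tables are flat with probability $1-o(1)$. To see this, condition on $z$. The entries of a table are then independent. Each block $X_i$ is either uniform on the nonzero vectors, or gives the zero vector twice the weight of each other vector. The same holds for $Y_i$. Thus $|\mathbb E\zeta_\alpha|\le1/(2^\beta-1)\le1/W$. By Hoeffding's inequality, (11) is negative at a given $\omega$ with probability at most $\exp(-(\log N-1)^2/2)$. There are only $N^{O(1)}$ pairs of a table and a type.

For a uniform affine map,
$$\mathbb E\bigl[(-1)^{\omega_j(y')}\bigl(1+(-1)^{\omega_j(y)}\bigr)\bigr]=\mathbf 1\{y=y'\}.$$
At address $\alpha$, the indicator that $\omega$ lists no selector of value 1 is $\prod_j\frac12(1+(-1)^{\omega_j(\alpha_j)})$. Under (11), its mean is therefore $2^{-\kappa}(1+\theta\zeta_\alpha)$. With $\varphi=1-2^{-\kappa}$ and $\eta=2^{-\kappa}\theta$, we obtain
$$\mathbb P(\omega\text{ lists a selector of value }1)=\varphi-\eta\zeta_\alpha.\tag{12}$$

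#### Step 4: the market

Let $\Delta=\lfloor N/(100(G+2))\rfloor$ and $t_g=g\Delta$. Each position of the log is labeled either by a gate or as *payload*. We use two layouts.

- *Sorted layout.* The positions in $(t_g,t_{g+1}]$ have label $g$. Set $\lambda=1$ and $V=\Delta$.
- *Random layout.* Labels are independent, and each gate has probability $\lambda=1/(100G)$. Set $V=\lambda N$.

All remaining positions are payload. Define
$$H=\lambda\Delta,\qquad A=\frac{\eta H}{1000},\qquad u=\frac{\eta\Delta}{10},$$
so that $\lambda u=100A$ and $4u\le\Delta$.

There is one campaign for each gate, and one *buyer*. In the random layout, each gate also has a *clock* campaign. Given the tables and labels, the events are independent and are drawn as follows.

- In an event with label $g$, the clock of $g$, if present, bids $1$. Campaign $g$ bids $1/2$, and the *listed* campaigns bid $1/4$.
- If $g$ is a NOR gate, the event lists one uniformly chosen input, or none if there is no input.
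- If $g$ is a lookup gate, the event lists selectors according to a type drawn from (11). If the table is not flat, a uniform type is used.
- In a payload event, the buyer bids $1$ and campaign $G$ bids $1/2$.

The nominal budgets are:

| NOR gate | lookup gate | clock of $g$ | buyer |
|---|---|---|---|
| $10A$ | $\varphi H/4$ | $gH/2$ | $N+D$ |

Events have names of $O(\log N)$ bits, and payments are multiples of $1/4$. The rule and the budgets do not depend on the tables. In the random layout, the events are i.i.d. given the tables, so their order is uniform given their multiset.

We need
$$2G+1\le K,\qquad\Delta\ge1,\qquad A\ge\max\{D,\ 2\sqrt V\log N\}.\tag{13}$$
Write $\Gamma$ for factors of the form $2^{O(\kappa)}$. We have $G\le\Gamma r$ and $\eta\ge1/(\Gamma\sqrt m)$. In the sorted layout, $H=V\ge N/(\Gamma r)$, and so
$$A\ge\frac N{\Gamma r\sqrt m},\qquad\frac A{\sqrt V}\ge\frac1\Gamma\sqrt{\frac N{rm}}.$$
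In the random layout, $H\ge N/(\Gamma r^2)$ and $V\le N/r$, and so
$$A\ge\frac N{\Gamma r^2\sqrt m},\qquad\frac A{\sqrt V}\ge\frac1\Gamma\sqrt{\frac N{r^3m}}.$$
For $c_0$ large enough, (13) thus follows from (5) in the sorted layout, and from (6) in the random layout. In particular, all budgets exceed $D$.

*Proof of (b).* Alice and Bob draw the labels and the driver's coins publicly. The owner of each table generates its lookup events, and Alice generates all other events. In each round, both players compute the broadcast, and each sends the merged summary of their own records. Since merging is associative and commutative, both obtain the summary that the driver would receive. An algorithm with $r$ rounds thus gives a protocol with $2r$ messages of $O(m\log N)$ bits, and (10) applies.

#### Step 5: the market evaluates the circuit

It remains to prove (a). Fix flat tables, which fixes the value of every gate.

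*Concentration.* For each gate $g$, consider these classes of events with label $g$: all of them; those listing a given input, if $g$ is a NOR gate; and those listing a selector of value 1, if $g$ is a lookup gate.

The count of a class in an interval is a sum of independent Bernoulli variables, with mean at most $V$. Since $A\le V$, (13) gives $V\ge4\log^2N$. By Bernstein's inequality, the count deviates from its mean by more than $\sqrt V\log N$ with probability at most $2e^{-(\log N)^2/3}$.

A union bound shows that the following holds with probability $1-o(1)$. If a class has probability $\psi$ given its label $g$, then its count in every real interval $I\subseteq(0,N]$ is within $A$ of $\psi\lambda|I|$. In the sorted layout, $I$ is first intersected with $(t_g,t_{g+1}]$. Also with probability $1-o(1)$, at most $N/50$ events are not payload.

Fix a log with these properties, and any $B$ with $\|B-b\|_\infty\le D\le A$.

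*Clocks.* In the random layout, the clock of $g$ pays at most $(gH-99A)/2$ by time $t_g-u$, so it is still active then.

Suppose it were active at time $t_g+u$. All later clocks are also active at that time. Campaign $g$ bids only in its own events, in events of later gates and in payload events, so it would have won nothing and stayed active. The clock would then have paid at least $(gH+99A)/2$, which exceeds its budget. This is a contradiction.

Hence, in both layouts:

($*$) Campaign $g$ wins no event with label $g$ up to time $t_g-u$. After time $t_g+u$, it wins all such events for as long as it is active.

*Payments outside a gate's own events.* A listed input that wins a NOR event has no active competitor, so it pays zero. Campaign $G$ never wins a payload event, because the buyer never caps out. So a gate campaign can pay outside its own events only if it is a selector and its lookup campaign is already inactive.

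*Induction.* We prove the following claims by induction on $g$.

(i) If gate $g$ has value 0, its campaign is inactive at time $t_{g+1}-u$.

(ii) Suppose gate $g$ has value 1. If it is a lookup gate, its campaign is active at time $t_{g+1}+3u$. If it is a selector, it pays nothing while its lookup campaign is active. If it is any other NOR gate, it never pays.

*A NOR gate of value 1.* By (i), all its inputs are inactive from time $t_g-u$. By ($*$), it pays nothing in its own events. The preceding paragraph on outside payments gives (ii).

*A NOR gate of value 0.* Some input has value 1, and by (ii) it is active throughout $(t_g+u,t_g+3u]$. Here we use that a lookup input must be gate $g-1$. This interval contains at least $\lambda u-A=99A$ events with label $g$ that list this input. If campaign $g$ stayed active, it would pay at least $99A/4>10A+D$. So it is inactive at time $t_g+3u\le t_{g+1}-u$.

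*A lookup gate.* Its selectors of value 0 are inactive from time $t_g-u$. Its selectors of value 1 are active for as long as it is. So, among its own events that it wins, it pays $1/4$ for those that list a selector of value 1, and zero for the others.

If its value is 1, then by (12) and ($*$) its spend at time $t_{g+1}+3u$ is at most
$$\frac{(\varphi-\eta)\lambda(\Delta+4u)+A}4\le\frac{\varphi H-599A}4<\frac{\varphi H}4-D.$$
This proves (ii). If its value is 0 and it were active at time $t_{g+1}-u$, its spend would be at least
$$\frac{(\varphi+\eta)\lambda(\Delta-2u)-A}4\ge\frac{\varphi H+799A}4>\frac{\varphi H}4+D.$$
This is impossible, which proves (i) and completes the induction.

*Revenue.* If $v=1$, campaign $G$ is always active. Every payload event then pays $1/2$, and the revenue is at least $0.49N\ge N/3$.

If $v=0$, campaign $G$ is inactive from time $t_{G+1}\le N/100$, after which payload events pay nothing. The revenue is then at most $\frac12(N/50+N/100)\le N/30$. This proves (a), and with it Theorem 6.1. ∎

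**Proof of Corollary 6.2.** The upper bound follows from Lemma 4.1 and Theorem 5.3.

For the lower bound, take $D=3\sigma\ln N$, and let $r$ be the integer part of the right side of (5). If $r=0$, the minimum in the corollary is $2^{O(\sqrt{\log N})}$, and there is nothing to prove.

Otherwise, consider the market of Theorem 6.1. By (2), logistic budgets satisfy $\|B-b\|_\infty\le D$ with probability $1-o(1)$. Suppose a sampler used at most $r/10$ rounds in expectation, and stop it after $r$ rounds. By Markov's inequality and (a), its revenue would reveal $v$ with probability at least $9/10-o(1)$. This contradicts (b). Hence $R(N,K,m,\sigma)\ge r/10$. ∎
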